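# Optimal drift estimation in discretely observed inhomogeneous stochastic differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a time-dependent drift $b(t,x)$ from $N$ independent paths of a $d$-dimensional diffusion, all recorded on one grid of step $\Delta$. The drift is a spatially periodic gradient field. We determine the minimax $\mathbb L^2$-risk over anisotropic classes, up to constants, for all $N$ and $\Delta$. This gives the exact condition on $\Delta$ under which the rate of continuous observation is kept. When the spatial mean of the drift is zero, the grid does not limit the time resolution. For regularity $\beta$, the risk passes through four regimes, and the last one is $(\Delta/\log N)^{\beta}$. In particular, two fixed sampling times suffice to estimate the drift at all intermediate times, with optimal rate $(\log N)^{-\beta}$. The main step is a stability inequality, with optimal exponent and uniform in $\Delta$, for the recovery of the drift from the law of the sampled path.

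*Keywords:* Diffusion process, Discrete observations, Inverse problem, Minimax rate, Time-dependent coefficients.
*2020 MSC:* Primary 62M05, Secondary 62G05, 35R30.

## 1. Introduction

For time-homogeneous diffusions, nonparametric inference from discrete data is well developed. High-frequency sampling of one long path is treated by Hoffmann [15] and Comte *et al.* [10], and a fixed sampling step by Gobet *et al.* [14] and Nickl [20]. For *i.i.d.* paths on a bounded time interval, see Comte and Genon-Catalot [8] and, with discrete data, Denis *et al.* [12]. The fixed-step theory relies on the transition operator being the exponential of the generator. This is no longer true when the coefficients depend on time.

General time-dependent drifts have been estimated from continuous records by Della Maestra and Hoffmann [11] and Comte and Genon-Catalot [9]. The second paper obtains the anisotropic minimax rate in dimension one. It raises the questions of discrete observations, for which a condition linking the step to the sample size is expected, and of higher dimensions. In related work, Lavenant *et al.* [16] prove consistency for time-dependent potentials when the observation times become dense, and Mohammadi *et al.* [19] treat linear equations observed at random times.

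We consider $N$ independent processes in $\mathbb R^d$,

$$dX_i(t)=b(t,X_i(t))\,dt+dW_i(t),\qquad X_i(0)=x_0,\qquad i\in\{1,\dots,N\},\tag{1}$$

observed at the times $t_j=j\Delta$, $1\le j\le n$, where $\Delta=T/n$. For regularity $\beta_1$ in time and $\beta_2$ in space, put $D=1/\beta_1+d/\beta_2$ and

$$r_1=N^{-\frac1{2+D}},\qquad r_2=\Big(\frac\Delta N\Big)^{\frac1{2+D+2/\beta_2}},\qquad r_3=\Delta^{\beta_1},\qquad r_4=\Big(\frac{\Delta}{\log N}\Big)^{\beta_2/2}.$$

Over periodic gradient drifts, we prove that the minimax risk has order $(r_1\vee r_2\vee r_3)^2$. The term $r_3$ is the error of interpolation between sampling times. It also appears for the mean of functional data on a common grid, where no number of curves reduces it (Cai and Yuan [5]). Our main result is that a diffusion escapes this limit once the spatial mean of its drift is fixed. For centred drifts with $\beta_1\ge\beta_2\ge\lfloor d/2\rfloor+5$, the minimax risk has order

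$$\big(r_1\vee r_2\vee(r_3\wedge r_4)\big)^2.\tag{2}$$

This tends to zero as $N\to\infty$ whatever the step, so consistency requires no condition linking $\Delta$ and $N$.

The heuristic reason is the following. A path crossing a sampling interval with velocity $v$ is sensitive to the modes of $b$ with time frequency $\pm v\cdot\xi$ and space frequency $\xi$. Among $N$ paths, all velocities up to about $(\log N/\Delta)^{1/2}$ occur.

For fixed $\Delta$, the problem is close to the initial-to-final inverse problem introduced by Caro and Ruiz [7] for the Schrödinger equation, whose stability is studied in [6]. Alberola *et al.* [3] prove uniqueness for the heat equation when $d\ge2$ and the potential decays super-exponentially. To obtain (2), we need a stability estimate with the best exponent and the right dependence on $\Delta$, for coefficients that neither decay nor are small, and including $d=1$. We know of no earlier estimate of this kind.

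Several classical ideas enter the proof. Exponential solutions come from Sylvester and Uhlmann [21], and our exponents are those of the scattering theory of the heat operator [1]. Alberti and Santacesaria [4] treat products of such solutions as a perturbed Fourier basis. Lemma 2 starts from a convexity estimate in the style of Agmon and Nirenberg [2]. Lower bounds of logarithmic type go back to Mandache [18], whose construction is different from ours.

Section 2 states the assumptions and Section 3 defines two estimators. The stability inequality is in Section 4 (Theorem 1), and the matching upper and lower bounds are in Section 5 (Theorems 2 and 3). Section 6 discusses what remains open. Proofs are gathered in Section 7, and the quoted results in Section 8.

## 2. Assumptions

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Functions on $\mathbb T^d$ are identified with periodic functions on $\mathbb R^d$. Let $\mathcal G$ be the closed subspace of $\mathbb L^2(\mathbb T^d;\mathbb R^d)$ formed by the sums of a constant vector and the gradient of a periodic function. For $d=1$, it is the whole space. Fix $L>0$ and integers $\beta_1\ge1$, $\beta_2\ge3$.

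- **[H1]** For all $t\in[0,T]$, $b(t,\cdot)\in\mathcal G$. The weak derivatives $\partial_t^jb$, $0\le j\le\beta_1$, and $\partial_x^\alpha b$, $|\alpha|\le\beta_2$, are bounded by $L$.
- **[H2]** For all $t\in[0,T]$, $\int_{\mathbb T^d}b(t,x)\,dx=0$.

Let $\mathcal W$ be the class defined by [H1], and $\mathcal W_0$ the class defined by [H1] and [H2].

As in [9], we leave out a neighbourhood of the initial time. We fix $0<\epsilon\le T/2$, assume $\Delta\le\epsilon$, and denote by $\|\cdot\|_\epsilon$ the norm of $\mathbb L^2([\epsilon,T]\times\mathbb T^d)$. The minimax risk over a class $\mathcal C$ is

$$\mathcal R(\mathcal C)=\inf_{\widehat b}\sup_{b\in\mathcal C}\mathbb E_b\|\widehat b-b\|_\epsilon^2 .$$

**Notations.** Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $d,T,\epsilon,\beta_1,\beta_2,L$. The Laplacian is $\nabla^2$, the product $k\cdot x$ is bilinear, and $\langle x\rangle=(1+|x|^2)^{1/2}$. The transition density is $p_{u,t}(x,y)$, and $\bar p(t,\cdot)$ is the density of $X(t)$ modulo $2\pi$. The law of $(X(t_1),\dots,X(t_n))$ is $Q_b$, and $\mathrm{TV}$ is the total variation distance.

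For $b=\nabla B$ with $B$ periodic, set

$$V=\partial_tB+\tfrac12\nabla\cdot b+\tfrac12|b|^2 .$$

Let $g_t$ be the $\mathcal N(0,t\,\mathrm{Id})$ density and $X^{x,y}$ the Brownian bridge from $(u,x)$ to $(t,y)$. The formulae of Girsanov and Itô give

$$p_{u,t}(x,y)=g_{t-u}(y-x)\,e^{B(t,y)-B(u,x)}\,\mathbb E\exp\Big(-\int_u^tV(\sigma,X^{x,y}_\sigma)\,d\sigma\Big).\tag{3}$$

Hence $p_{u,t}(x,y)\asymp g_{t-u}(y-x)$ on $\mathcal W_0$. A deterministic translation of the path centres any drift of $\mathcal W$. Therefore, on $\mathcal W$,

$$\bar p(t,x)\ge ce^{-C/t},\qquad 0<c_*\le\bar p\le C_*\ \text{ on }[\epsilon/2,T]\times\mathbb T^d.\tag{4}$$

## 3. Definition of the estimators

### 3.1. Projection estimator

Let $\Pi$ be the orthogonal projection on $\mathcal G$. It multiplies the Fourier coefficient of index $\xi\in\mathbb Z^d$ by $\Pi_\xi=\xi\xi^\top/|\xi|^2$, with $\Pi_0=\mathrm{Id}$. We first estimate $J=\Pi(b\bar p)$.

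Put $\Delta_\xi=\int_0^\Delta e^{-|\xi|^2u/2}du$. For one path, define $Y_{j,0}=(X(t_{j+1})-X(t_j))/\Delta$ and, for $\xi\ne0$,

$$Y_{j,\xi}=\frac{\mathrm i\,\xi}{|\xi|^2\Delta_\xi}\Big(e^{-\mathrm i\xi\cdot X(t_{j+1})}-e^{-|\xi|^2\Delta/2}e^{-\mathrm i\xi\cdot X(t_j)}\Big).$$

Itô's formula gives the exact identity

$$Y_{j,\xi}=\frac1{\Delta_\xi}\int_{t_j}^{t_{j+1}}e^{-|\xi|^2(t_{j+1}-t)/2}\,e^{-\mathrm i\xi\cdot X(t)}\,\Pi_\xi\,dX(t).\tag{5}$$

Thus $\mathbb EY_{j,\xi}$ is an average of $J_\xi(t)=\int_{\mathbb T^d}J(t,x)e^{-\mathrm i\xi\cdot x}dx$ over $[t_j,t_{j+1}]$, with known weights.

Choose $m\ge1$ and a multiple $\tau$ of $\Delta$ with $\beta_1\tau\le\epsilon/2$. Going backwards from $T$, cover $[\epsilon,T]$ by blocks, each made of $\beta_1$ consecutive cells of length $\tau$. Averaging $Y_{j,\xi}$ over a cell and over the $N$ paths estimates a known weighted average of $J_\xi$ without bias. On each block, let $\widehat J_\xi$ be the polynomial of degree less than $\beta_1$ whose $\beta_1$ weighted averages equal these estimates. Set

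$$\widehat J(t,x)=(2\pi)^{-d}\sum_{|\xi|\le m}\widehat J_\xi(t)e^{\mathrm i\xi\cdot x}.$$

The same construction applied to $e^{-\mathrm i\xi\cdot X(t_j)}$, with point masses as weights, estimates $\bar p$. Let $\widehat p$ be the result, truncated to $[c_*,C_*]$. Finally, put

$$\widehat b(t,\cdot)=\arg\min_{f\in\mathcal G}\int_{\mathbb T^d}\big(\widehat p(t,x)|f(x)|^2-2\widehat J(t,x)\cdot f(x)\big)dx .$$

**Proposition 1.** *Under* [H1],

$$\mathbb E\|\widehat b-b\|_\epsilon^2\lesssim\tau^{2\beta_1}+m^{-2\beta_2}+\frac{m^d(1+\Delta m^2)}{N\tau}.$$

### 3.2. Minimum distance estimator

Let $\varrho=N^{-1/(d+3)}$. The elements of $\mathcal W_0$ are uniformly bounded and uniformly Lipschitz. So $\mathcal W_0$ contains a $\varrho$-net for the supremum norm with log-cardinality at most $C\varrho^{-d-1}$. Let $\check b$ be the element of this net selected by Yatracos' rule (Section 8) applied to the laws $Q_b$.

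Girsanov's formula and Pinsker's inequality give $\mathrm{TV}(Q_b,Q_{\tilde b})\lesssim\|b-\tilde b\|_\infty$. Consequently,

$$\sup_{b\in\mathcal W_0}\mathbb E_b\,\mathrm{TV}(Q_{\check b},Q_b)\lesssim N^{-1/(d+3)}.\tag{6}$$

## 4. Stability between the sampling times

The next result converts (6) into a bound on the drift.

**Theorem 1.** *Assume $\beta:=\beta_1\wedge\beta_2\ge\lfloor d/2\rfloor+5$. There are constants $C_0,C$ such that, for all $n\ge2$, all $b,\tilde b\in\mathcal W_0$ and all $R\ge C_0/\Delta$,*

$$\|b-\tilde b\|_{\mathbb L^2([\Delta,T]\times\mathbb T^d)}\le CR^{-\beta}+e^{CR^2\Delta}\,\mathrm{TV}(Q_b,Q_{\tilde b})^{1/2}.$$

Neither $L$ nor $\Delta$ has to be small. For a fixed grid, optimizing in $R$ gives

$$\|b-\tilde b\|_{\mathbb L^2([\Delta,T]\times\mathbb T^d)}\le C_\Delta\Big(\log\frac e{\mathrm{TV}(Q_b,Q_{\tilde b})}\Big)^{-\beta/2}.$$

When $\beta_1\ge\beta_2$, the drifts (20) below show that the exponent $\beta/2$ cannot be improved.

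## 5. Optimal rate for every sampling step

Both theorems of this section hold for $N\ge N_0$ and all $\Delta=T/n\le\epsilon$, where $N_0$ does not depend on $\Delta$.

### 5.1. Upper bound

**Theorem 2.** *We have $\mathcal R(\mathcal W)\lesssim(r_1\vee r_2\vee r_3)^2$. If $\beta_1\ge\beta_2\ge\lfloor d/2\rfloor+5$, then*

$$\mathcal R(\mathcal W_0)\lesssim\big(r_1\vee r_2\vee(r_3\wedge r_4)\big)^2.$$

### 5.2. Lower bound

**Theorem 3.** *We have $\mathcal R(\mathcal W)\gtrsim(r_1\vee r_2\vee r_3)^2$. If $\beta_1\ge\beta_2$, then*

$$\mathcal R(\mathcal W_0)\gtrsim\big(r_1\vee r_2\vee(r_3\wedge r_4)\big)^2.$$

For $d=1$, $r_1^2$ is the rate obtained in [9] from continuous records. Let $m_1^\star=r_1^{-1/\beta_1}$ and $m_2^\star=r_1^{-1/\beta_2}$ be the associated projection dimensions. By Theorems 2 and 3, discrete data attain the rate $r_1^2$ if and only if

$$\Delta\lesssim\frac1{m_1^\star}\wedge\frac1{(m_2^\star)^2}.$$

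### 5.3. Case of isotropic regularity

For $\beta_1=\beta_2=\beta\ge\lfloor d/2\rfloor+5$, the four regimes are as follows.

| Sampling step | Order of $\mathcal R(\mathcal W_0)$ |
|---|---|
| $\Delta\le N^{-2/(2\beta+d+1)}$ | $N^{-2\beta/(2\beta+d+1)}$ |
| $N^{-2/(2\beta+d+1)}\le\Delta\le N^{-1/(2\beta+d+2)}$ | $(\Delta/N)^{2\beta/(2\beta+d+3)}$ |
| $N^{-1/(2\beta+d+2)}\le\Delta\le1/\log N$ | $\Delta^{2\beta}$ |
| $\Delta\ge1/\log N$ | $(\Delta/\log N)^{\beta}$ |

## 6. Concluding remarks

The minimax risk is now known for every sampling step and every dimension in the classes above. The model remains restricted, since the diffusion matrix is the identity and the drift is a periodic gradient. The estimators use the parameters of the class, and $\check b$ is not meant for numerical use.

For centred drifts with $\lfloor d/2\rfloor+5\le\beta_1<\beta_2$ and fixed $\Delta$, our proofs place the risk between constant multiples of $(\log N)^{-\beta_2}$ and $(\log N)^{-\beta_1}$. We do not know its exact order. Non-gradient drifts in dimension $d\ge2$ would need another argument, because the reduction (3) to a bounded potential is lost.

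## 7. Proofs

### 7.1. Proof of Proposition 1

*Regularity of $\bar p$.* Let $\partial$ be one of the derivatives in [H1]. We show, by induction on its order, that $\partial\bar p$ is bounded in $\mathbb L^2([\epsilon',T];H^1(\mathbb T^d))$ for each $\epsilon'>0$.

First, $\partial\bar p$ is bounded in $\mathbb L^2([\epsilon',T];H^{-1})$. At order zero this follows from (3). At higher orders it follows from the induction hypothesis and, for time derivatives, from the Fokker–Planck equation. If $\chi(t)$ is a smooth cut-off vanishing near $0$, then $f=\chi\,\partial\bar p$ solves

$$\partial_tf=\tfrac12\nabla^2f-\nabla\cdot(bf)+\chi'\partial\bar p-\chi\nabla\cdot\big(\partial(b\bar p)-b\,\partial\bar p\big).$$

The last two terms are bounded in $\mathbb L^2([0,T];H^{-1})$. The energy inequality, applied first to difference quotients, completes the induction. By Leibniz' formula, $\partial J$ is also bounded in $\mathbb L^2([\epsilon/2,T]\times\mathbb T^d)$.

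*Bias.* Rescale a block to $[0,\beta_1]$. The weighted averages of a polynomial $P$ are then the values of $\int P(\cdot+u)\nu(du)$ at $0,\dots,\beta_1-1$, for some probability $\nu$ on $[0,1]$. In the monomial basis, the map $P\mapsto\int P(\cdot+u)\nu(du)$ is triangular, with unit diagonal and bounded entries. So $\widehat J_\xi$ is well defined, and its supremum on the block is at most $C$ times the largest modulus of the prescribed averages.

The procedure reproduces polynomials of degree less than $\beta_1$. Taylor's formula therefore gives, in $\mathbb L^2$ of each block,

$$\|\mathbb E\widehat J_\xi-J_\xi\|\lesssim\tau^{\beta_1}\|\partial_t^{\beta_1}J_\xi\|.$$

The frequencies $|\xi|>m$ contribute at most $Cm^{-2\beta_2}$ to the squared error.

*Variance.* In the average of (5) over a cell, the drift part is bounded by $L$. The martingale part has variance at most $d\Delta/(\tau\Delta_\xi)\lesssim(1+\Delta|\xi|^2)/\tau$. Summing over $\xi$, we find that $\mathbb E\|\widehat J-J\|_\epsilon^2$ obeys the announced bound. The same argument applies to $\mathbb E\|\widehat p-\bar p\|_\epsilon^2$.

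Finally, $\Pi(\widehat p\,\widehat b)=\widehat J$ and $\widehat b-b$ takes its values in $\mathcal G$. Hence

$$c_*\|\widehat b-b\|_\epsilon^2\le\big\langle\widehat J-J+(\bar p-\widehat p)b,\ \widehat b-b\big\rangle_\epsilon,$$

and the Cauchy–Schwarz inequality ends the proof. □

### 7.2. Proof of Theorem 1

Put $s=\lfloor d/2\rfloor+1$, so that $\beta\ge s+4$. Interpolation in time for each spatial Fourier coefficient shows that $\mathcal W_0$ is bounded in $H^\beta([0,T]\times\mathbb T^d)$.

We choose the periodic potential $B$ so that $B(0,\cdot)$ and every $V(t,\cdot)$ have mean zero. This is achieved by adding a function of $t$. Then $B$ is bounded in $H^{s+4}$ and $V$ in $H^{s+3}$. In particular, $V(t,\cdot)$ is a uniformly bounded multiplier on $H^{\sigma}(\mathbb R^d)$ for $|\sigma|\le s+1$. Tildes refer to $\tilde b$.

Let $\mathcal L=\frac12\nabla^2-V$, with propagator $S(t,u)$. A function $\rho$ solves the Fokker–Planck equation of $b$ if and only if $w=e^{-B}\rho$ solves $\partial_tw=\mathcal Lw$. If $\tilde\rho$ solves the Fokker–Planck equation of $\tilde b$, then $z=e^{-\tilde B}(\tilde\rho-\rho)$ solves

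$$\partial_tz=\tilde{\mathcal L}z+F_tw,\qquad F_tw=e^{-\tilde B}\,\nabla\cdot(e^{\tilde B}q\,w),\tag{7}$$

where

$$q=\nabla e^{B-\tilde B}=e^{B-\tilde B}(b-\tilde b).\tag{8}$$

Lemma 1 will control the high frequencies of $q$. Lemmas 2 and 3 will control the finitely many remaining ones.

Write $\mathcal X_\sigma=H^1([0,T];H^\sigma(\mathbb T^d))$, which is an algebra for $\sigma\ge s$. For $\omega\in\mathbb R$ and $\xi\in\mathbb Z^d\setminus\{0\}$, put

$$\kappa=\kappa(\omega,\xi)=\big(\omega^2/|\xi|^2+|\xi|^2/4\big)^{1/2}.$$

Note that $|\omega|^{1/2}\vee(|\xi|/2)\le\kappa\le|\omega|+|\xi|$.

**Lemma 1.** *For each $\vartheta>0$ there is $\kappa_0$, uniform over $b,\tilde b\in\mathcal W_0$, with the following property. If $\kappa(\omega,\xi)\ge\kappa_0$, there is $k=v+\mathrm i\xi/2$ with $v\in\mathbb R^d$, $v\cdot\xi=\omega$ and $|k|\le2\kappa$, and there are solutions*

$$w=e^{k\cdot x+(k\cdot k)t/2}\mu,\qquad\tilde w=e^{-\bar k\cdot x-(\bar k\cdot\bar k)t/2}\tilde\mu$$

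*of $\partial_tw=\mathcal Lw$ and $-\partial_t\tilde w=\tilde{\mathcal L}\tilde w$ such that $\|\mu-1\|_{\mathcal X_{s+1}}+\|\tilde\mu-1\|_{\mathcal X_{s+1}}\le\vartheta$.*

**Proof of Lemma 1.** We must solve $\mathcal P\mu=0$, where $\mathcal P=\partial_t-k\cdot\nabla-\frac12\nabla^2+V$. Put $a_\eta=|\eta|^2/2-\mathrm ik\cdot\eta$ for $\eta\in\mathbb Z^d$, and write $f=\sum_\eta f_\eta(t)e^{\mathrm i\eta\cdot x}$.

*A right inverse of $\mathcal P$.* For $\lambda>0$, let $t_\eta$ minimize $\ell_\eta(t)=t\operatorname{Re}a_\eta+\lambda t^2/2$ on $[0,T]$. Define

$$(Gf)_\eta(t)=\int_{t_\eta}^te^{-a_\eta(t-u)}f_\eta(u)\,du,\qquad|f|_\lambda^2=\int_0^Te^{-\lambda t^2}\|f(t)\|^2_{H^{s+1}}dt .$$

Then $(\mathcal P-V)G=\mathrm{Id}$. For $u$ between $t_\eta$ and $t$, we have $\ell_\eta(t)-\ell_\eta(u)\ge\lambda(t-u)^2/2$. Young's inequality gives

$$|Gf|_\lambda\le(2\pi/\lambda)^{1/2}|f|_\lambda .$$

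Next, $\partial_t(Gf)_\eta=(G\partial_tf)_\eta+e^{-a_\eta(t-t_\eta)}f_\eta(t_\eta)$. The value $|f_\eta(t_\eta)|$ is bounded by an arbitrarily small multiple of $\|f_\eta'\|_{\mathbb L^2}$ plus a multiple of $\|f_\eta\|_{\mathbb L^2}$. Hence

$$|\partial_tGf|_\lambda\le2(2\pi/\lambda)^{1/2}|\partial_tf|_\lambda+C_\lambda|f|_\lambda .$$

Both $V$ and $\partial_tV$ are bounded in $\mathbb L^\infty([0,T];H^{s+1})$. Choose $\lambda$ large and then $\gamma>0$ small. The map $f\mapsto G(Vf)$ then has norm at most $1/2$ for the norm $|f|_\lambda+\gamma|\partial_tf|_\lambda$. So $(\mathrm{Id}+GV)^{-1}G$ is a right inverse of $\mathcal P$, bounded on $\mathcal X_{s+1}$ uniformly in $k$.

*Choice of $k$.* Fix $M\ge1$. Put $\theta=\xi/|\xi|$ and $\omega/|\xi|+\mathrm i|\xi|/2=\kappa e^{\mathrm i\alpha}$. Every vector $k=\kappa(e^{\mathrm i\alpha}\theta+\theta')$, with $\theta'$ real, $\theta'\perp\theta$ and $|\theta'|<1$, has the form required in the statement.

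For $\eta\ne0$, the affine function $\theta'\mapsto(e^{\mathrm i\alpha}\theta+\theta')\cdot\eta$ does not vanish identically on $\theta^\perp$. So some $\theta'$ makes it nonzero for all $0<|\eta|\le M$. By continuity and compactness in $(\alpha,\theta)$, we can arrange $|k\cdot\eta|\ge c_M\kappa$ for these $\eta$, with $c_M>0$ independent of $(\omega,\xi)$.

*Construction of $\mu$.* Let $\mu_1=-\sum_{0<|\eta|\le M}a_\eta^{-1}V_\eta(t)e^{\mathrm i\eta\cdot x}$. Since $V_0=0$,

$$\mathcal P(1+\mu_1)=\sum_{|\eta|>M}V_\eta e^{\mathrm i\eta\cdot x}+\partial_t\mu_1+V\mu_1 .$$

For large $\kappa$, this function and $\mu_1$ have $\mathcal X_{s+1}$-norm at most $C/M+C_M/\kappa$. We correct $1+\mu_1$ by means of the right inverse, and take first $M$ and then $\kappa_0$ large. Reversing time and replacing $k$ by $-\bar k$ gives $\tilde\mu$. □

**Lemma 2.** *Let $H,\tilde H$ be nonnegative self-adjoint operators on separable Hilbert spaces $\mathcal H,\tilde{\mathcal H}$. For $t\in[0,1]$, let $U(t)$, $\tilde U(t)$ and $F(t):\mathcal H\to\tilde{\mathcal H}$ be strongly measurable families of operators, with $\|U\|,\|\tilde U\|\le M$ and $\int_0^1\|F\|<\infty$. For $f\in\mathcal H$, let $w,z$ be the mild solutions of*

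$$w'+(H+U)w=0,\quad w(0)=f,\qquad z'+(\tilde H+\tilde U)z=Fw,\quad z(0)=0 .$$

*If $z(1)=0$ for every $f$, then for every $f$ and $0<t<1$,*

$$\|z(t)\|\le C_M\,(t(1-t))^{-3/2}\,\Phi(t)\,\|w(t)\|,\qquad\Phi(t)=\int_0^1|t-u|^{-3/4}\|F(u)\|\,du .$$

**Proof of Lemma 2.** In this proof, constants depend only on $M$. Put $c_t=(t(1-t))^{-3/4}$.

*Step 1.* Let $A$ be self-adjoint and bounded below, and let $y'+(A+U)y=g$. Put $\mathcal N=\|y(0)\|+\|y(1)\|+\int_0^1\|g\|$. We claim that

$$\sup_t\|y(t)\|\le C\mathcal N,\qquad\|\langle A\rangle^{3/4}y(t)\|\le Cc_t\,\mathcal N+C\int_0^1|t-u|^{-3/4}\|g(u)\|\,du.\tag{9}$$

Let $a\in\mathbb R$, $P=\mathbf 1_{A\ge a}$, $P'=\mathrm{Id}-P$ and $g_1=g-Uy$. Duhamel's formula, used forwards on the range of $P$ and backwards on that of $P'$, gives

$$y(t)=e^{-tA}Py(0)+e^{(1-t)A}P'y(1)+\int_0^te^{(u-t)A}Pg_1(u)\,du-\int_t^1e^{(u-t)A}P'g_1(u)\,du.\tag{10}$$

Each operator acting on a value at time $u$ has norm at most $e^{a(u-t)}$. Take $a=\lambda t$ and use

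$$\lambda t^2/2+\lambda t(u-t)=\lambda u^2/2-\lambda(t-u)^2/2 .$$

The quantity $K=\sup_te^{\lambda t^2/2}\|y(t)\|$ then satisfies $K\le e^{\lambda/2}\mathcal N+M(2\pi/\lambda)^{1/2}K$. A large $\lambda$ gives the first bound in (9). The second follows from (10) with $a=0$, since $\|\langle A\rangle^{3/4}e^{-u|A|}\|\le Cu^{-3/4}$ for $0<u\le1$.

*Step 2.* Let $E(t,u)$ be the propagator of the equation for $w$, and put $E=E(1,0)$ and $|E|=(E^*E)^{1/2}$.

If $Ef=0$, apply (9) to $e^{jt}w$ with $A=H-j$. This gives $\|w(t)\|\le Ce^{-jt}\|f\|$ for all $j$, hence $f=0$. We can therefore decompose any $f$ as

$$f=\sum_{j\in\mathbb Z}f_j,\qquad f_j=\mathbf 1_{(e^{-j-1},e^{-j}]}(|E|)f .$$

Let $w_j,z_j$ be the solutions associated with $f_j$. We have $\|e^jw_j(1)\|\le\|f_j\|$ and $z_j(0)=z_j(1)=0$. Applying (9) to $e^{jt}w_j$ and then to $e^{jt}z_j$, we obtain

$$\|\langle H-j\rangle^{3/4}w_j(t)\|\le Cc_te^{-jt}\|f_j\|,\qquad\|\langle\tilde H-j\rangle^{3/4}z_j(t)\|\le Cc_t\Phi(t)e^{-jt}\|f_j\| .$$

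Since $\sup_x\sum_j\langle x-j\rangle^{-3/2}<\infty$, the spectral theorem and the Cauchy–Schwarz inequality give $\|\sum_j y_j\|^2\le C\sum_j\|\langle H-j\rangle^{3/4}y_j\|^2$ for any vectors $y_j$. The same holds for $\tilde H$. Therefore

$$\|w(t)\|\le Cc_t\,\||E|^tf\|,\qquad\|z(t)\|\le Cc_t\Phi(t)\,\||E|^tf\|.\tag{11}$$

*Step 3.* The family $E(1,1-t)^*$ solves an equation of the same type as $w$, and its final value is $E^*$. So $E^*$ is injective, and the first bound in (11) gives $\|E(1,t)^*g\|\le Cc_t\||E^*|^{1-t}g\|$. Hence

$$|\langle Ef,g\rangle|\le Cc_t\,\|w(t)\|\,\||E^*|^{1-t}g\| .$$

Write $E=O|E|$ with $O$ unitary. Take $g=O|E|^{2t-1}\sum_{j\le j_0}f_j$ and let $j_0\to\infty$. This yields $\||E|^tf\|\le Cc_t\|w(t)\|$. Inserting this in the second bound of (11) proves the lemma. □

From now on, fix $I=[t_j,t_{j+1}]$ with $j\ge1$. For any vector field $q\in\mathbb L^2(I\times\mathbb T^d)$, define $F_t$ by (7). The Sobolev embedding on each period cell gives

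$$\|q(t)\phi\|_{\mathbb L^2(\mathbb R^d)}\lesssim\|q(t)\|_{\mathbb L^2(\mathbb T^d)}\|\phi\|_{H^s(\mathbb R^d)}.\tag{12}$$

So the operator

$$\Lambda q=\int_I\tilde S(t_{j+1},t)\,F_t\,S(t,t_j)\,dt$$

is bounded from $H^s(\mathbb R^d)$ to $H^{-1}(\mathbb R^d)$.

**Lemma 3.** *If $\int_{\mathbb T^d}q(t,x)\,dx=0$ for almost every $t$ and $\Lambda q=0$, then $q=0$.*

**Proof of Lemma 3.** Extend $q$ by zero to $[0,t_{j+1}]$. For $f\in C_c^\infty(\mathbb R^d)$, let $w(t)=S(t,0)f$, and let $z$ solve (7) with $z(0)=0$. By assumption, $z(t_{j+1})=0$.

*Weighted bounds.* For $v\in\mathbb R^d$, apply to $w$ and $z$ the symmetry of the heat equation

$$y(t,x)\mapsto e^{v\cdot x+|v|^2t/2}\,y(t,x+vt).$$

It translates the coefficients of both equations and replaces $\nabla$ by $\nabla-v$ in $F_t$. The multiplier norms of the potentials are unchanged. The new initial data $e^{v\cdot x}f$ are dense in $H^s$. After rescaling time, Lemma 2 applies with $\mathcal H=H^s$, $\tilde{\mathcal H}=H^{-1}$. With (12), it gives

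$$\|e^{v\cdot x}z(t)\|_{H^{-1}}\le\gamma(t)\,\langle v\rangle\,\|e^{v\cdot x}w(t)\|_{H^s}.\tag{13}$$

Here $\gamma$ is locally integrable on $(0,t_{j+1})$ and does not depend on $v$. Below we consider only times with $\gamma(t)<\infty$.

*Density.* For each $a\ge0$, the functions $w(t)$ are dense in $e^{-a\langle x\rangle}H^s$. Indeed, conjugation by $e^{a\langle x\rangle}$ produces a heat equation with bounded lower-order coefficients. Backward uniqueness for its adjoint (Section 8) shows that the functions $w(u)$ are dense in $e^{-a\langle x\rangle}\mathbb L^2$. For $u<t$, the operator $S(t,u)$ maps this space continuously into $e^{-a\langle x\rangle}H^s$. On the latter space, it tends strongly to the identity as $u\uparrow t$.

Hence there is a unique bounded operator $Z_t:H^s\to H^{-1}$ such that $z(t)=Z_tw(t)$. It depends measurably on $t$, vanishes for $t<t_j$, and commutes with translations by periods. Moreover, (13) holds with $(\phi,Z_t\phi)$ in place of $(w(t),z(t))$, for all $\phi\in C_c^\infty$.

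*$Z_t$ is a differential operator.* For $\phi,\psi\in C_c^\infty$, consider the entire function

$$k\in\mathbb C^d\ \mapsto\ \int Z_t(e^{k\cdot x}\phi)\,e^{-k\cdot x}\psi\,dx .$$

By (13), it has polynomial growth on $\mathbb C^d$ and at most linear growth on $\mathbb R^d$. It is therefore affine. Differentiating twice at $k=0$, we see that the distribution kernel of $Z_t$ is annihilated by all products $(x_l-y_l)(x_{l'}-y_{l'})$. Thus

$$Z_t=\zeta_0(t,x)+\zeta(t,x)\cdot\nabla .$$

Testing on functions that are locally affine shows that the coefficients have norm at most $C\gamma(t)$ in $H^{-1}(\mathbb T^d)$.

*Equation for $Z_t$.* Duhamel's formula and density give

$$Z_tS(t,u)=\tilde S(t,u)Z_u+\int_u^t\tilde S(t,\sigma)F_\sigma S(\sigma,u)\,d\sigma .$$

Apply $Z_t$ to the identity $\phi=S(t,0)\phi-\int_0^tS(t,u)\mathcal L_u\phi\,du$. By Fubini's theorem,

$$Z_t\phi=\int_0^t\tilde S(t,u)\big(F_u\phi-Z_u\mathcal L_u\phi\big)\,du .$$

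So $\partial_tZ=\tilde{\mathcal L}Z-Z\mathcal L+F$ in the sense of distributions.

The second-order terms of this equation read $\partial_l\zeta_{l'}+\partial_{l'}\zeta_l=0$ for $1\le l,l'\le d$. By periodicity, $\zeta$ does not depend on $x$. The first-order terms then read

$$\partial_t\zeta=\nabla\zeta_0+(V-\tilde V)\zeta+q.\tag{14}$$

The right-hand side has spatial mean zero, and $\zeta=0$ for $t<t_j$. Hence $\zeta=0$.

Finally, $e^{\tilde B}z$ solves an equation in divergence form with zero initial value, so $\int e^{\tilde B}z(t)\,dx=0$. By (13) and weighted density, $\int e^{\tilde B}\zeta_0\phi\,dx=0$ for all $\phi\in C_c^\infty$. Thus $\zeta_0=0$, and (14) gives $q=0$. □

We can now prove Theorem 1. Let $q$ be given by (8), let $\|\cdot\|$ be the norm of $\mathbb L^2(I\times\mathbb T^d)$, and put

$$\delta_j=\int_{[0,2\pi]^d}\int_{\mathbb R^d}|p_{t_j,t_{j+1}}-\tilde p_{t_j,t_{j+1}}|(x,y)\,dy\,dx .$$

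We expand in an orthonormal basis, with coefficients

$$c_{\omega,\xi}(f)=\big((2\pi)^d\Delta\big)^{-1/2}\int_I\int_{\mathbb T^d}f\,e^{\mathrm i(\omega t+\xi\cdot x)}dx\,dt,\qquad\omega\in\frac\pi\Delta(2\mathbb Z+1),\quad\xi\in\mathbb Z^d .$$

Since $q$ is a gradient, $c_{\omega,\xi}(q)$ is a multiple of $\xi$, and it vanishes for $\xi=0$. Split $q=q_1+q_2+q_3$ as follows:

- $q_1$ carries the frequencies with $|\omega|\vee|\xi|\le R$ and $\kappa\ge\kappa_0$;
- $q_2$ carries those with $|\omega|\vee|\xi|\le R$ and $\kappa<\kappa_0$;
- $q_3$ carries the others.

*Bound for $q_1$.* Take $w,\tilde w$ from Lemma 1. Then $\rho=e^Bw$ solves the forward Kolmogorov equation of $b$, and $\varphi=e^{-\tilde B}\tilde w$ solves the backward equation of $\tilde b$. Their product is periodic, and

$$\frac d{dt}\int_{\mathbb T^d}\rho\varphi=\int_{\mathbb T^d}\rho\,(b-\tilde b)\cdot\nabla\varphi .$$

Integrating over $I$ and using periodicity again, we obtain

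$$\int_I\int_{\mathbb T^d}q\cdot w(\nabla\tilde w-\tilde b\tilde w)=\int_{[0,2\pi]^d}\int_{\mathbb R^d}\rho(t_j,x)\,(p_{t_j,t_{j+1}}-\tilde p_{t_j,t_{j+1}})(x,y)\,\varphi(t_{j+1},y)\,dy\,dx .$$

We have $|\rho(t_j,x)\varphi(t_{j+1},y)|\lesssim e^{|k|^2\Delta/2+v\cdot(x-y)}$. By the Cauchy–Schwarz inequality and (3), the right-hand side has modulus at most $Ce^{C\kappa^2\Delta}\delta_j^{1/2}$.

On the left-hand side,

$$w(\nabla\tilde w-\tilde b\tilde w)=e^{\mathrm i(\omega t+\xi\cdot x)}(-\bar k+\kappa\Gamma_{\omega,\xi}),\qquad\kappa\Gamma_{\omega,\xi}=\bar k(1-\mu\tilde\mu)+\mu(\nabla\tilde\mu-\tilde b\tilde\mu).$$

Taking $\vartheta\le1$ and $\kappa_0\ge1/\vartheta$, we have $\|\Gamma_{\omega,\xi}\|_{\mathcal X_s}\le C\vartheta$. Also $|\bar k\cdot\xi|=\kappa|\xi|$, so $|\bar k\cdot c_{\omega,\xi}(q)|=\kappa|c_{\omega,\xi}(q)|$. For the frequencies of $q_1$, it follows that

$$|c_{\omega,\xi}(q)|\le|c_{\omega,\xi}(q\cdot\Gamma_{\omega,\xi})|+C\Delta^{-1/2}e^{CR^2\Delta}\delta_j^{1/2}.$$

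Expand $\Gamma_{\omega,\xi}$ on the functions $\phi_{l,\eta}=\cos(\pi lt/T)e^{\mathrm i\eta\cdot x}$, $l\ge0$, $\eta\in\mathbb Z^d$. The inequalities of Cauchy–Schwarz and Bessel give

$$\sum_{\omega,\xi}|c_{\omega,\xi}(q\cdot\Gamma_{\omega,\xi})|^2\le C\vartheta^2\sum_{l,\eta}\langle l\rangle^{-2}\langle\eta\rangle^{-2s}\sum_{\omega,\xi}|c_{\omega,\xi}(q\phi_{l,\eta})|^2\le C\vartheta^2\|q\|^2 .$$

Fix $\vartheta$ small enough, which fixes $\kappa_0$ independently of $\Delta$. Take $C_0\ge1\vee T$. Then $R^2\Delta\ge R\ge1\vee\Delta^{-1}$, so powers of $R$ and $1/\Delta$ can be absorbed in $e^{CR^2\Delta}$. We obtain

$$\|q_1\|\le\tfrac14\|q\|+e^{CR^2\Delta}\delta_j^{1/2}.\tag{15}$$

*Bound for $q_2$.* Let $P_0$ be the projection on the finitely many frequencies with $\xi\neq0$ and $\kappa<\kappa_0$. We claim that

$$\|q_2\|\le\|P_0q\|\le\tfrac14\|q\|+C\delta_j.\tag{16}$$

Since $\kappa^2\ge|\omega|\ge\pi/\Delta$, we have $P_0=0$ when $\Delta\le\pi/\kappa_0^2$. Only finitely many pairs $(n,j)$ remain, so we may fix one.

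If (16) fails, there is a sequence of pairs $(b,\tilde b)$ along which $\|P_0q\|>\|q\|/4$ and $\delta_j/\|q\|\to0$. Pass to a subsequence such that:

- the drifts converge in $H^{s+3}$ to elements of $\mathcal W_0$;
- the potentials $V,\tilde V$ converge in $C([0,T];H^{s+1})$;
- $q/\|q\|$ converges weakly to some $q_*$.

The limit $q_*$ has spatial mean zero. It is nonzero because $P_0$ has finite rank. For $f,g\in C_c^\infty$, (7) gives $|\int g\,(\Lambda q)f|\le C_{f,g}\,\delta_j$. On the other hand,

$$\int g\,(\Lambda q)f=-\int_I\int_{\mathbb R^d}q\cdot w(\nabla\tilde w-\tilde b\tilde w),$$

where now $w(t)=S(t,t_j)f$ and $\tilde w(t)=\tilde S(t_{j+1},t)^*g$. Along the subsequence, $w$ converges in $C(I;H^s)$ and $\tilde w$ in $C(I;H^1)$. By (12), we may divide by $\|q\|$ and pass to the limit. So $\Lambda q_*=0$ for the limiting drifts, which contradicts Lemma 3. This proves (16).

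*Bound for $q_3$.* The frequencies $|\xi|>R$ contribute at most $R^{-2}\|\nabla q\|^2$ to $\|q_3\|^2$. For $|\omega|>R$, integrate by parts in time and use

$$\sum_{|\omega|>R}\omega^{-2}\le\frac{C\Delta}R,\qquad\sup_{t\in I}\|q(t)\|^2_{\mathbb L^2(\mathbb T^d)}\le\frac{\|q\|^2}\Delta+2\|q\|\,\|\partial_tq\| .$$

This gives

$$\|q_3\|^2\lesssim(R\Delta)^{-1}\|q\|^2+R^{-1}\|q\|\,\|\partial_tq\|+R^{-2}\|q\|^2_{H^1(I\times\mathbb T^d)}.$$

If $C_0$ is large enough, then

$$\|q_3\|\le\tfrac14\|q\|+CR^{-1}\|q\|_{H^1(I\times\mathbb T^d)}.\tag{17}$$

*Conclusion.* Add (15), (16) and (17), noting that $\delta_j\lesssim\delta_j^{1/2}$. Since $B$ and $\tilde B$ are bounded in $C^1$, we may replace $q$ by $h=b-\tilde b$ in the resulting inequality. Summing the squares over $1\le j\le n-1$, we get, with norms on $[\Delta,T]\times\mathbb T^d$,

$$\|h\|_{\mathbb L^2}\le CR^{-1}\|h\|_{H^1}+e^{CR^2\Delta}\Big(\sum_j\delta_j\Big)^{1/2}.\tag{18}$$

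As $h$ is bounded in $H^\beta$, interpolation and Young's inequality give

$$CR^{-1}\|h\|_{H^1}\le C'R^{-1}\|h\|_{\mathbb L^2}^{1-1/\beta}\le\tfrac12\|h\|_{\mathbb L^2}+C''R^{-\beta}.$$

Comparing the laws of $X(t_j)$ and of $(X(t_j),X(t_{j+1}))$ under the two drifts, we find

$$\delta_j\inf_x\bar p(t_j,x)\le4\,\mathrm{TV}(Q_b,Q_{\tilde b}).$$

By (4), $\sum_j\delta_j\le Cne^{C/\Delta}\,\mathrm{TV}(Q_b,Q_{\tilde b})\le e^{CR^2\Delta}\,\mathrm{TV}(Q_b,Q_{\tilde b})$. Inserting these bounds in (18) proves Theorem 1. □

### 7.3. Proof of Theorem 2

Let $r=r_1\vee r_2\vee r_3$. If $r$ exceeds a small constant, the estimator $0$ suffices. Otherwise, take $m=r^{-1/\beta_2}$ and a multiple $\tau$ of $\Delta$ in $[r^{1/\beta_1},2r^{1/\beta_1}]$. Such a multiple exists because $r\ge r_3$. Proposition 1 bounds the risk by a constant times

$$r^2+N^{-1}r^{-D}+(\Delta/N)\,r^{-D-2/\beta_2}\le3r^2 .$$

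This proves the first assertion.

For the second, put $R=(c\log N/\Delta)^{1/2}$ with $c$ small. If $R<C_0/\Delta$, then $\Delta\lesssim1/\log N$. So $r_3\lesssim\Delta^{\beta_2}\lesssim r_4$, and the first assertion suffices.

If $R\ge C_0/\Delta$, then $\Delta\gtrsim1/\log N$. Theorem 1 and (6) give

$$\mathbb E\|\check b-b\|_\epsilon^2\lesssim r_4^2+N^{-1/(2d+6)}\lesssim r_4^2 .$$

We then use whichever of the two estimators has the smaller bound. □

### 7.4. Proof of Theorem 3

Put $r=r_1\vee r_2$. Uniformly in $\Delta$, we have $N^{-1/2}\le r\le CN^{-c}$.

**Case $r\ge r_3$.** It suffices to prove $\mathcal R(\mathcal W_0)\gtrsim r^2$. Let $\tau=r^{1/\beta_1}\ge\Delta$ and $h=r^{1/\beta_2}$. Choose $M\asymp r^{-D}$ disjoint boxes $(u_l,x_l)+(0,\tau)\times(0,h)^d$ in $[\epsilon,T]\times[0,2\pi]^d$. Fix a nonzero $\Psi\in C_c^\infty((0,1)^{d+1})$. For $\theta\in\{0,1\}^M$ and a small constant $a$, define

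$$\Psi_\theta=a\,rh^2\sum_{l=1}^M\theta_l\,\Psi\Big(\frac{t-u_l}\tau,\frac{x-x_l}h\Big),\qquad B_\theta=\partial_{x_1}\Psi_\theta,\qquad b_\theta=\nabla B_\theta,$$

and extend these functions periodically. Then $b_\theta\in\mathcal W_0$, and

$$\|b_\theta-b_{\theta'}\|_\epsilon^2\asymp a^2r^2M^{-1}\sum_l|\theta_l-\theta'_l| .$$

Girsanov's formula bounds the Kullback–Leibler divergence by $\mathrm{KL}(Q_{b_\theta},Q_0)\lesssim a^2r^2$. We obtain a second bound from (3) on one sampling interval.

Let $A$ be the integral of $V_\theta$ along the bridge. The quantities $|B_\theta|$, $\Delta|\partial_tB_\theta|$ and $\Delta|b_\theta|^2$ are at most $Carh$. Also $|\nabla^2B_\theta|\lesssim ar/h$. Since $r\le h^3$, we get $A^2\lesssim a^2r^2/h^2\lesssim arh$.

At time distance $u$ from the nearer endpoint, each coordinate of the bridge is Gaussian with variance at least $u/2$. Three integrations by parts against its density give

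$$|\mathbb E\nabla^2B_\theta(t,X_t^{x,y})|\lesssim a\min\big(r/h,\ rh^2u^{-3/2}\big).$$

The integral of this bound over $u>0$ is at most $Carh$. So $|\mathbb EA|\lesssim arh$, and (3) yields

$$\Big|\frac{p_{t_j,t_{j+1}}(x,y)}{g_\Delta(y-x)}-1\Big|\lesssim arh .$$

Each transition therefore contributes at most $Ca^2r^2h^2$ to the divergence. Combining the two bounds, and using the definitions of $r_1$ and $r_2$,

$$\mathrm{KL}(Q_{b_\theta}^{\otimes N},Q_0^{\otimes N})\lesssim a^2Nr^2\min(1,h^2/\Delta)\le a^2r^{-D}\lesssim a^2M.\tag{19}$$

For small $a$, the hypercube bound of Section 8 gives $\mathcal R(\mathcal W_0)\gtrsim r^2$.

**Case $r<r_3$.** Let $e_1$ be the first basis vector. The drifts $\pm c\Delta^{\beta_1}\sin(2\pi t/\Delta)e_1$ belong to $\mathcal W$ and give the same law to the observations. Hence $\mathcal R(\mathcal W)\gtrsim r_3^2$.

We turn to $\mathcal W_0$. In the present case $\Delta>r^{1/\beta_1}\ge N^{-1/2}$. If $\beta_1\ge\beta_2$, this gives $r_4\ge r^{1/2}(\log N)^{-\beta_2/2}\gtrsim r$. So it suffices to prove $\mathcal R(\mathcal W_0)\gtrsim(r_3\wedge r_4)^2$.

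Let $\chi$ be a nonzero smooth function of period one that vanishes on $[0,1/3]\cup[2/3,1]$. For an integer $m\ge1$, put

$$b_\pm(t,x)=\pm c\,(\Delta^{\beta_1}\wedge m^{-\beta_2})\,\chi(t/\Delta)\cos(mx_1)\,e_1.\tag{20}$$

For small $c$, these drifts belong to $\mathcal W_0$. Since $[\epsilon,T]$ contains at least $n/3$ sampling intervals, $\|b_+-b_-\|_\epsilon\gtrsim\Delta^{\beta_1}\wedge m^{-\beta_2}$.

Let $p_\pm$ be their one-step transition densities. Fix $x,y$ and put

$$f(u)=p_+(x+ue_1,\,y+ue_1).$$

This function has period $2\pi/m$, and $f(\pi/m)=p_-(x,y)$.

The kernel $p_+$ is the composition of the heat kernel $g_{\Delta/3}$, a Markov kernel, and $g_{\Delta/3}$ again. We have $|g_{\Delta/3}(z+\mathrm i\sigma e_1)|=e^{3\sigma^2/(2\Delta)}g_{\Delta/3}(z)$. Hence $f$ is entire, and

$$|f(u+\mathrm i\sigma)|\le e^{3\sigma^2/\Delta}f(u),\qquad u,\sigma\in\mathbb R .$$

Write $f(u)=\sum_lf_le^{\mathrm ilmu}$. Shifting the contour of integration gives

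$$|f_l|\le f_0\inf_{\sigma>0}e^{3\sigma^2/\Delta-|l|m\sigma}=f_0\,e^{-l^2m^2\Delta/12}.$$

For large $m^2\Delta$, it follows that $|p_+-p_-|\le Ce^{-m^2\Delta/12}p_+$. Therefore

$$\mathrm{TV}(Q_{b_+},Q_{b_-})\le Cn\,e^{-m^2\Delta/12}.$$

Take $m=\lceil(24\log N/\Delta)^{1/2}\rceil$, so that $m^{-\beta_2}\asymp r_4$. Since $n\le T\sqrt N$, we obtain $\mathrm{TV}(Q_{b_+}^{\otimes N},Q_{b_-}^{\otimes N})\lesssim N^{-1/2}$. The two-point bound of Section 8 ends the proof. □

## 8. Appendix

### 8.1. Yatracos' rule ([23]; [13], Chapters 6 and 7)

Let $Q_1,\dots,Q_K$ have densities $f_1,\dots,f_K$, and let $\mathbb Q_N$ be the empirical law of $N$ independent draws from $Q$. Let $\widehat Q$ be a candidate $Q_l$ minimizing $\max_A|Q_l(A)-\mathbb Q_N(A)|$, where $A$ runs over the sets $\{f_{l'}>f_{l''}\}$. Then, for a universal constant $C$,

$$\mathbb E\,\mathrm{TV}(\widehat Q,Q)\le3\min_l\mathrm{TV}(Q_l,Q)+C\sqrt{\log(2K)/N}.$$

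### 8.2. Backward uniqueness ([17])

Let $y\in C([0,t];\mathbb L^2(\mathbb R^d))\cap\mathbb L^2([0,t];H^1(\mathbb R^d))$ solve $\partial_ty=\frac12\nabla^2y+c_1\cdot\nabla y+c_0y$, where $c_0,c_1$ are bounded measurable functions of time and space. If $y(t)=0$, then $y=0$ on $[0,t]$.

### 8.3. Minimax lower bounds ([22], Chapter 2)

*Two points.* If two parameters at distance $\delta$ have laws $P$ and $P'$, then the minimax squared risk is at least $\delta^2(1-\mathrm{TV}(P,P'))/8$.

*Hypercube.* Let parameters be indexed by $\theta\in\{0,1\}^M$, with $M$ larger than a universal constant. Suppose that their squared distances are at least $\delta^2M^{-1}\sum_l|\theta_l-\theta'_l|$. There are universal constants $c,c'>0$ such that, if $\mathrm{KL}(P_\theta,P_0)\le cM$ for all $\theta$, the minimax squared risk is at least $c'\delta^2$. This combines Lemma 2.9 and Theorem 2.7 of [22].
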